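\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wo}{w^{\circ}}

\title{The Trade-off Between Time and Approximation\\ in Regression Under Human Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a regression model shares its work with human experts, training must also choose which samples the experts receive. For ridge regression, De et al.\ proved a guarantee for a greedy algorithm, assuming that the human error and the regularization are controlled by a parameter $\gamma\in(0,1)$. On $N$ samples in dimension $d$, the ratio they certify is $O(1/(Nd))$. Under the same assumptions, we obtain ratio $1-\epsilon$ in randomized time $2^{O(1/(\gamma\epsilon))}Nd$, at every automation level. More generally, we show that the cost of reaching a ratio $\rho\in(0,1)$ is governed by the exponent $\tau=\rho^2/(\gamma(1-\rho))$. Time $(2/\rho)^{O(\tau)}$ suffices, up to polynomial factors, whereas time $2^{\tau^{1-\delta}}$ does not suffice for any $\delta>0$ if 3SAT needs nearly exponential time. In particular, ratio $\Omega(\sqrt\gamma)$ is attainable in polynomial time and ratio $\gamma^{1/2-\delta}$ is NP-hard.
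\end{abstract}

\section{Introduction}
In medical diagnosis and content moderation, experts can examine only some of the cases, and a model has to handle the rest. The best model depends on which cases it is given, and the best division of the cases depends on the model. De et al.~\cite{de} formalized this joint problem for ridge regression. Their main theorem shows that the objective, the negative logarithm of the training error, is $\alpha$-submodular, and it gives an explicit bound on $\alpha$. This yields the ratio $(1+1/(1-\alpha))^{-1}$ for a greedy algorithm.

That ratio never exceeds $1/2$. With their bound on $\alpha$, it also vanishes as the number of samples $N$ or the dimension $d$ grows (Proposition~\ref{prop:old}). Here we ask which ratios can be guaranteed, and at what cost. We keep their objective and their assumptions, which involve a single parameter $\gamma\in(0,1)$. For a target ratio $\rho\in(0,1)$, the answer is expressed by
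\begin{equation}\label{eq:tau}
\tau=\frac{\rho^2}{\gamma(1-\rho)}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item[I.] Reaching ratio $\rho$ is as hard as solving 3SAT on formulas of size $\tau^{1-o(1)}$ (Theorem~\ref{thm:hard}). In particular, ratio $\gamma^{1/2-\delta}$ is NP-hard for every $\delta\in(0,1/2)$.
\item[II.] Ratio $1-\epsilon$ is attainable in randomized time $2^{O(1/(\gamma\epsilon))}Nd$ (Theorem~\ref{thm:scheme}). For fixed $\gamma$ and $\epsilon$, this is linear in the size of the data, whatever the number $n$ of outsourced samples. The greedy algorithm of~\cite{de} takes time $O(nN^2d^2)$.
\item[III.] Every ratio $\rho$ is attainable in randomized time $\min\{2/\rho,N\}^{O(\tau)}$, up to polynomial factors (Theorem~\ref{thm:main}, our main result). This includes ratio $\Omega(\sqrt\gamma)$ in polynomial time.
\item[IV.] A deterministic algorithm that solves just one ridge regression has ratio $\Omega(\sqrt\gamma/\log(2/\gamma))$ (Proposition~\ref{prop:det}).
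\end{itemize}
These results concern the worst-case complexity of training. We have not optimized the constants in the exponents, and we report no experiments.

\section{Related Work}
To our knowledge, the guarantee of De et al.~\cite{de}, which relies on~\cite{gatmiry}, is the best published for this problem. The sharper analysis of the greedy algorithm by Bian et al.~\cite{bian} gives no more than $1-\alpha$ when applied with the same bound on $\alpha$. Later work used approximate submodularity for classification under human assistance~\cite{de2} and for training data selection under validation constraints~\cite{selcon}. Raghu et al.~\cite{raghu} train on all samples and then outsource those on which humans have the largest advantage. This rule is one of the two candidates in Proposition~\ref{prop:det}. Okati et al.~\cite{okati} showed that such thresholding is optimal for a fixed model. They also analyzed alternating minimization, with an additive error bound that does not tend to zero with the number of iterations.

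Our algorithms borrow several ideas. Fitting to a random subsample in the hope that it has no outliers goes back to~\cite{ransac}. Small subsamples also underlie approximation schemes for clustering~\cite{inaba,kss} and for finding a subset of minimum variance~\cite{shen}, and~\cite{kss} enumerates which sampled points belong to the unknown cluster. Lemma~\ref{lem:sgd} is a standard type of stochastic gradient bound, combining weighted averaging~\cite{lsb} with the self-bounding property of smooth nonnegative losses~\cite{sst}. Algorithm~\ref{alg:marked} centers its gradients at a reference point, as in variance reduction~\cite{svrg}. What we add is a multiplicative guarantee on the objective of~\cite{de}, with an exponent that is nearly optimal and independent of the automation level.

Finally, hardness results are known for discarding equations from a linear system and for robust regression~\cite{amaldi,price}. The NP-hardness proof in~\cite{de} uses no regularization, so its instances lie outside the assumptions of the greedy guarantee. Ours satisfy those assumptions.

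\section{Problem Formulation}
We are given samples $(x_i,y_i)\in\mathbb{R}^d\times\mathbb{R}$ with human errors $c_i\ge0$, indexed by a set $V$ of size $N$. We are also given $\lambda>0$ and a budget $1\le n<N$. If the samples in $S$ are outsourced, the training error is
\[
\ell(w,S)=\sum_{i\in S}c_i+\sum_{i\notin S}\big[(y_i-x_i^\top w)^2+\lambda\|w\|^2\big],
\qquad \ell(S)=\min_w\ell(w,S).
\]
The problem is to
\begin{equation}\label{eq:problem}
\text{maximize}\quad G(S)=\log\ell(\emptyset)-\log\ell(S)\quad\text{subject to}\quad|S|\le n .
\end{equation}
Let $G^*$ be the optimal value. A feasible set has \emph{ratio} $\rho$ if $G(S)\ge\rho G^*$.\footnote{The objective is written as $-\log\ell(S)$ in~\cite{de}. This is negative under their assumptions, so a multiplicative guarantee needs the usual normalization $G(\emptyset)=0$. Our algorithmic guarantees also hold after adding any nonnegative constant to $G$.}
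Throughout, we make the assumptions of the main theorem of~\cite{de}: for a given $\gamma\in(0,1)$,
\begin{equation}\tag{A}\label{eq:A}
c_i<\gamma y_i^2\ \text{ for all } i,\qquad
\lambda>\frac{\gamma}{1-\gamma}\max_i\|x_i\|^2,\qquad
C:=\sum_{i\in V}c_i\ge1 .
\end{equation}
Logarithms are natural, and running times of our algorithms count arithmetic operations. We write
\[
Q=1/\gamma,\qquad L=\lambda Q,\qquad m=N-n,\qquad b=n/N,\qquad \beta=m/N .
\]
The excess of the machine error over the human error on sample $i$ is
$h_i(w)=(y_i-x_i^\top w)^2+\lambda\|w\|^2-c_i$. With $H_i=\lambda I+x_ix_i^\top$ and $g_i(w)=H_iw-y_ix_i$, it satisfies
\begin{equation}\label{eq:taylor}
h_i(w+v)=h_i(w)+2g_i(w)^\top v+v^\top H_iv .
\end{equation}
A set in a subscript denotes a sum over that set. Thus $\ell(w,S)=C+h_{V\setminus S}(w)$.

\begin{lemma}\label{lem:basic}
For all $i$ and $w$, we have $\lambda I\preceq H_i\preceq LI$, $\ h_i(w)\ge\gamma y_i^2-c_i\ge0$, and $\|g_i(w)\|^2\le Lh_i(w)$. In particular, $\ell(S)$ is nonincreasing in $S$.
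\end{lemma}
\begin{proof}
Assumption~\eqref{eq:A} gives $\lambda+\|x_i\|^2\le L$, which is the first claim. The minimum of $h_i+c_i$ is $\lambda y_i^2/(\lambda+\|x_i\|^2)\ge\gamma y_i^2$. Finally, Eq.~\ref{eq:taylor} with $v=-g_i(w)/L$ gives $0\le h_i(w)-\|g_i(w)\|^2/L$.
\end{proof}

The next Proposition, proven in Appendix~\ref{app}, quantifies the earlier guarantee.

\begin{proposition}\label{prop:old}
The bound $\alpha^*$ in the main theorem of~\cite{de} satisfies, on every instance,
\[
\Big(1+\frac1{1-\alpha^*}\Big)^{-1}\le1-\alpha^*\le\frac1{(N-1)\,d\log2}.
\]
Moreover, the true value of $1-\alpha$ has no positive lower bound in terms of $\gamma$, $N$ and $d$.
\end{proposition}

A guarantee that depends only on $\gamma$ therefore cannot come from a better estimate of $\alpha$.

\section{Hardness of Approximation}
We begin with the lower bound, which explains the form of the exponent $\tau$ in Eq.~\ref{eq:tau}.

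\begin{theorem}\label{thm:hard}
There is a constant $K$ with the following property. Given a 3-CNF formula of size $\nu\ge3$ and rationals $\gamma,\rho\in(0,1)$ with $\tau\ge K\nu\log^K\nu$, one can build an instance satisfying~\eqref{eq:A} such that any set of ratio $\rho$ determines whether the formula is satisfiable. Both the construction and the decision take time polynomial in $1/\gamma$ and the length of the input.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pcp} (Appendix~\ref{app}) to the formula. Let $\eta$ and $D$ be its constants, and put $\epsilon_0=\eta^2/80$. We use one of two constructions, depending on $\rho$. Both have $|y_i|\ge1$ and $c_i=\gamma^2$, so $c_i<\gamma y_i^2$. Multiplying every $y_i$ by $1/\gamma$ and every $c_i$ by $1/\gamma^2$ afterwards ensures $C\ge1$ and leaves $G$ unchanged.

\medskip\noindent\emph{Case 1: $\rho\le1-\epsilon_0$.} Take the gap formula of Lemma~\ref{lem:pcp}. The vector $w$ has a coordinate $t$, a coordinate $\omega_v$ for each variable, and a coordinate $\omega_j$ for each clause. Put $s=1-t$. The value of a literal is $\omega_v$ or $-\omega_v$, according to its sign, and $\Lambda_j$ is the sum of the three literal values in clause $j$. Consider the affine forms
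\[
\omega_v\quad\text{for each variable},\qquad
\frac s2+\omega_j\ \text{ and }\ \frac s2-\omega_j-\Lambda_j\quad\text{for each clause}.
\]
Let $p$ be their number. Then $d\le p$, and there are at least $p/5$ clauses. Set
\[
\eta_1=\frac{\eta}{45D},\qquad R=\Big\lceil\frac{12}{\eta_1\rho}\Big\rceil,\qquad M=Rp,\qquad n=p,\qquad\lambda=\frac1{36p}.
\]
A sample is specified by its residual $y_i-x_i^\top w$. For each form $\psi$, create two samples with residuals $R(\psi-s)$ and $R(\psi+s)$. Add $M$ samples with residual $2-s$. Then $N=M+2p\le2M$, $|y_i|\ge1$ and $\|x_i\|^2\le13R^2$. Hence the condition on $\lambda$ holds if $1/\gamma>1+468pR^2$. This is true for large $K$, because $R=O(1/\rho)$ and $\rho^2/\gamma\ge\epsilon_0\tau$.

We claim that the paired samples outside $S$ have total squared residual at least $\eta_1R^2ps^2$ in each of two situations: if $S=\emptyset$, or if $|S|\le p$ and the formula is unsatisfiable. A pair with both samples outside $S$ contributes at least $2R^2s^2$, which settles the first.

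For the second, we may assume $s\ne0$. Call $\psi$ \emph{bad} if it is at distance at least $|s|/3$ from both $s$ and $-s$. Set variable $v$ to true if $\omega_v/s>0$. The three literal values and the two forms of a clause sum to $s$. If none of the forms involved is bad, divide these five terms by $s$ and round them to $\pm1$. The rounded sum is odd and within $5/3$ of $1$, so it equals $1$ and some literal is true. Every violated clause therefore involves a bad form, and there are at least $\eta p/(5D)$ bad forms. Since $|S|\le p$, the pairs entirely inside $S$ are no more numerous than the pairs entirely outside $S$. A bad form with exactly one sample outside $S$ contributes at least $R^2s^2/9$. So the total is at least $R^2s^2/9$ times the number of bad forms, which proves the claim.

In both situations, it follows that
\begin{align*}
\ell(w,S)&\ge(M-p)(2-s)^2+\lambda(N-p)(1-s)^2+\eta_1R^2ps^2\\
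&\ge4M+\lambda N-5p-5M|s|+\eta_1R^2ps^2\\
&\ge4M+\lambda N-12p/\eta_1\ \ge\ 4M+\lambda N-\rho M\ \ge\ 3M .
\end{align*}
Taking $t=1$ and $\omega=0$ shows that $\ell(\emptyset)\le4M+\lambda N$. Thus, if the formula is unsatisfiable, every feasible set has $\ell(\emptyset)/\ell(S)\le1+\rho/3$.

If it is satisfiable, take $s=2$ and $\omega_v=\pm2$ according to a satisfying assignment. Then $\Lambda_j\in\{-2,2,6\}$, so some $\omega_j\in\{1,-3\}$ puts both forms of clause $j$ in $\{-2,2\}$. Outsource the one sample of each pair that has nonzero residual. The error is at most $9p\lambda N+p\le M$, whereas $\ell(\emptyset)\ge3M$. Hence $G^*>1$, and every set of ratio $\rho$ has $\ell(\emptyset)/\ell(S)>1+\rho$.

\medskip\noindent\emph{Case 2: $\epsilon:=1-\rho<\epsilon_0$.} Take the graph of Lemma~\ref{lem:pcp}, with $p_0$ edges. Form the smallest number of disjoint copies that have $p\ge2/(\eta\gamma)$ edges in total. Then $p=p_0$ or $p\le4/(\eta\gamma)$. Since $\epsilon\gamma\le1/\tau$, both alternatives give $\epsilon\gamma p\le\eta/20$ for large $K$. Let $\chi\ge p/2$ be the size of a maximum cut of the resulting graph.

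Orient the edges and let $a_v\in\{0,\pm1\}^p$ be the signed incidence vector of vertex $v$. Create $\deg v$ copies of each of the samples $(a_v/\deg v,\,1)$ and $(a_v/\deg v,\,-1)$. Set $n=2p=N/2$ and $\lambda=2\gamma/(1-\gamma)$. The condition on $\lambda$ holds because $\|x_i\|\le1$. By symmetry $\ell(\emptyset)=4p$, and by Cauchy--Schwarz
\[
\sum_i(x_i^\top w)^2=2\sum_v\frac{(a_v^\top w)^2}{\deg v}\le4\|w\|^2 .
\]
If $|S|=n$, then $\sum_{i\notin S}y_ix_i=\sum_vz_va_v$, where $z_v\in[-1,1]$ is the sum of the remaining responses at $v$ divided by $\deg v$. The squared norm of this vector is $\Phi(S)=\sum_{uv}(z_u-z_v)^2$, summed over the edges. Every sign vector $z$ arises from some $S$, so convexity gives $\max_S\Phi(S)=4\chi$. With $\mu=\lambda m=4\gamma p/(1-\gamma)$, minimizing over $w$ yields
\begin{equation}\label{eq:cut}
\frac{\Phi(S)}{\mu+4}\le2p(1+\gamma^2)-\ell(S)\le\frac{\Phi(S)}{\mu}.
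\end{equation}
The optimal error $\ell^*$ therefore satisfies $\ell(\emptyset)-\ell^*\le2p(1-\gamma^2)+4p/\mu\le5p(1-\gamma)$.

Now let $S$ have ratio $1-\epsilon$. By monotonicity we can enlarge it to size $n$. Then
$\ell(S)\le(\ell^*)^{1-\epsilon}\ell(\emptyset)^\epsilon\le\ell^*+\epsilon(\ell(\emptyset)-\ell^*)$, and Eq.~\ref{eq:cut} gives
\[
4\chi\ge\Phi(S)\ge\frac{4\chi\mu}{\mu+4}-20\epsilon\gamma p^2
\ge4\chi\Big(1-\frac1{\gamma p}-10\epsilon\gamma p\Big)\ge4\chi(1-\eta).
\]
So $\Phi(S)/4$ estimates the maximum cut within a factor $1-\eta$, which decides satisfiability.
\end{proof}

To obtain a bound on running time we use \emph{Almost-ETH}, in the following form: for no $\delta>0$ can 3SAT on formulas of size $\nu$ be solved in time $2^{O(\nu^{1-\delta})}$. See~\cite{sh} for its role as a replacement for the Exponential Time Hypothesis, which we do not assume.

\begin{corollary}\label{cor:hard}
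Consider any one of these regimes: (i) $\gamma$ is fixed; (ii) $\rho$ is fixed; (iii) $\rho=\gamma^\sigma$ for a fixed $\sigma\in(0,1/2)$. The fixed values may be any rationals in their ranges. Then finding a set of ratio $\rho$ under~\eqref{eq:A} is NP-hard. Under Almost-ETH, it cannot be done in time $2^{\tau^{1-\delta}}$ times a polynomial in the input length, for any $\delta>0$.
\end{corollary}
\begin{proof}
Choose the free parameter so that $\tau$ exceeds $K\nu\log^K\nu$ by at most a constant factor. In each regime $1/\gamma\le\poly(\nu)$, so Theorem~\ref{thm:hard} is a polynomial-time reduction. Moreover, $\tau^{1-\delta}=O(\nu^{1-\delta/2})$.
\end{proof}

For randomized algorithms, the same holds under $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized Almost-ETH, respectively.

\section{Algorithms With Nearly Matching Guarantees}
Our algorithms search over models and let each model choose its own set. We first study two deterministic candidates. We then give one sampling procedure for ratios close to one and another for small ratios, and finally combine them.

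\subsection{Candidate models}
For a model $w$, the best choice $S(w)$ consists of the $n$ samples with the largest $h_i(w)$. It can be found by selection in time $O(Nd)$. Write $\Lc(w)=\ell(w,S(w))$. Since the $m$ smallest values remain,
\begin{equation}\label{eq:avg}
\ell(S(w))\le\Lc(w)\le C+\beta h_V(w).
\end{equation}
Each algorithm below lists candidates $w$ and returns $S(w)$ for the one with the smallest $\Lc(w)$. Put $\ell_0=\ell(\emptyset)$ and call $\log(\ell_0/\Lc(w))$ the \emph{gain} of $w$. To obtain ratio $\rho$, it suffices to list a candidate with gain at least $\rho G^*$.

Fix an optimal set $S^*$ of size $n$, with complement $T^*$, model $w^*$ and error $\ell^*$. Let $\wo$ be the optimal model under full automation, and define
\[
\Gamma=\ell_0-\ell^*,\qquad u=\ell_0-\Lc(\wo),\qquad u^*=h_{S^*}(\wo)\in[0,u].
\]
Lemma~\ref{lem:basic} gives $y_i^2\le Q(h_i(w^*)+c_i)$. Together with Eq.~\ref{eq:avg}, this shows that
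\begin{equation}\label{eq:two}
\Lc(0)\le Q\ell^*,\qquad \Gamma\ge u\ge b(\ell_0-C)\ge b\,\Gamma .
\end{equation}
Put $g=g_{S^*}(\wo)$ and $H=H_{T^*}\succeq\lambda mI$. Since $g_V(\wo)=0$, Eq.~\ref{eq:taylor} gives
\begin{equation}\label{eq:phi}
\ell_0-\ell(\wo+v,S^*)=u^*+\phi(v),\qquad\text{where }\ \phi(v)=2g^\top v-v^\top Hv .
\end{equation}
The maximizer of $\phi$ is $\Delta=w^*-\wo$. Hence $H\Delta=g$ and $\max\phi=g^\top\Delta=\Delta^\top H\Delta=\Gamma-u^*$.

Finally, $\log(\ell_0/\Lc(w))\ge1-\Lc(w)/\ell_0$ and $\Gamma/\ell_0=1-e^{-G^*}\ge G^*/(1+G^*)$. So, for any $r\ge0$,
\begin{equation}\label{eq:convert}
\ell_0-\Lc(w)\ge r\,\Gamma\quad\Longrightarrow\quad w\text{ has gain at least }\frac{r\,G^*}{1+G^*}.
\end{equation}

\begin{proposition}\label{prop:det}
The candidates $0$ and $\wo$ give ratio at least $\big[(1+\gamma^{-1/2})(1+2\log(1/\gamma))\big]^{-1}$.
\end{proposition}
\begin{proof}
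If $G^*\ge2\log Q$, candidate $0$ has gain at least $G^*/2$ by Eq.~\ref{eq:two}. Suppose instead that $G^*<2\log Q$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}, $\|g\|^2\le nLu^*$, and so $\Gamma=u^*+g^\top H^{-1}g\le(1+Qn/m)u$. Eq.~\ref{eq:two} gives $\Gamma\le(1+m/n)u$. The smaller of $Qn/m$ and $m/n$ is at most $\sqrt Q$. Thus Eq.~\ref{eq:convert} applies to $\wo$ with $r=1/(1+\sqrt Q)$.
\end{proof}

\subsection{Ratios close to one}
Algorithm~\ref{alg:sgd} runs stochastic gradient descent on $k$ random samples, in the hope that all of them lie in $T^*$. A small budget calls for a more accurate model, and hence a longer run, but it also makes each sample more likely to lie in $T^*$. These two effects cancel.

\begin{algorithm}[ht]
\caption{$\textsc{Sample}(k)$}\label{alg:sgd}
\begin{algorithmic}[1]
\State Draw $i_0,\dots,i_{k-1}$ independently and uniformly from $V$
\State $w_1\gets y_{i_0}x_{i_0}/(\lambda+\|x_{i_0}\|^2)$ \Comment{the minimizer of $h_{i_0}$}
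\For{$t=1,\dots,k-1$}
\State $w_{t+1}\gets w_t-g_{i_t}(w_t)/(\lambda a_t)$, where $a_t=2Q+t/2$
\EndFor
\State \Return the average of $w_1,\dots,w_k$ with weights proportional to $Q+t/2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sgd}
Let $T\subseteq V$ be nonempty and $k\ge1$. With probability at least $\frac12(|T|/N)^k$, the output $w$ of $\textsc{Sample}(k)$ satisfies $h_T(w)\le(1+8Q/k)\min h_T$.
\end{lemma}
\begin{proof}
Condition on all indices lying in $T$. They are then independent and uniform in $T$. For the analysis, perform one more step with a fresh uniform $i_k\in T$. Let $\hat w$ minimize $h_T$, and put
\[
\hat h=h_T(\hat w)/|T|,\qquad e_t=\EE\,h_T(w_t)/|T|-\hat h,\qquad D_t=\lambda\,\EE\|w_t-\hat w\|^2 .
\]
Eq.~\ref{eq:taylor} and $h_{i_0}\ge0$ give $\lambda\|w_1-\hat w\|^2\le h_{i_0}(\hat w)$, so $D_1\le\hat h$. They also give
\[
2g_i(w_t)^\top(\hat w-w_t)\le h_i(\hat w)-h_i(w_t)-\lambda\|w_t-\hat w\|^2 .
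\]
Expanding the square and using $\|g_i\|^2\le Lh_i$, we obtain
\[
D_{t+1}\le\Big(1-\frac1{a_t}\Big)D_t-\frac{e_t}{a_t}+\frac{Q}{a_t^2}(e_t+\hat h).
\]
Since $a_t(a_t-1)\le a_{t-1}^2$, this implies $(Q+t/2)e_t\le a_{t-1}^2D_t-a_t^2D_{t+1}+Q\hat h$. Summing over $t$ gives
\[
\sum_{t=1}^k(Q+t/2)e_t\le Q(4Q+k)\hat h,\qquad\text{while}\qquad\sum_{t=1}^k(Q+t/2)\ge\frac{k(4Q+k)}4 .
\]
By convexity, the nonnegative variable $h_T(w)-h_T(\hat w)$ has mean at most $(4Q/k)h_T(\hat w)$. Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:scheme}
Assume~\eqref{eq:A} and let $\epsilon\in(0,1)$. List the candidate $0$ and the outputs of $\lceil4e^{16Q/\epsilon}\rceil$ independent runs of $\textsc{Sample}(k)$, with $k=\lceil8Q/(\epsilon\log(1/\beta))\rceil$. This gives ratio $1-\epsilon$ with probability at least $2/3$, in time $2^{O(1/(\gamma\epsilon))}Nd$.
\end{theorem}
\begin{proof}
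A run and its evaluation cost $O((k+N)d)$. As $\log(1/\beta)\ge1/N$, we have $k\le1+8QN/\epsilon$, which gives the time bound. It remains to show that either candidate $0$ succeeds or each run succeeds with probability at least $\frac12e^{-16Q/\epsilon}$.

First suppose that $\beta\ge e^{-8Q/\epsilon}$. Then $\beta^k\ge e^{-16Q/\epsilon}$ and $1+8Q/k\le\beta^{-\epsilon}$. On the event of Lemma~\ref{lem:sgd} for $T=T^*$,
\[
\Lc(w)\le C+\beta^{-\epsilon}(\ell^*-C)
\overset{(a)}{\le}C^{1-\epsilon}C^\epsilon+(\ell^*-C)^{1-\epsilon}(\ell_0-C)^\epsilon
\overset{(b)}{\le}(\ell^*)^{1-\epsilon}\ell_0^\epsilon .
\]
Here $(a)$ uses $\ell^*-C\le\beta(\ell_0-C)$, which follows from Eq.~\ref{eq:avg} at $\wo$, and $(b)$ is H\"older's inequality. So $w$ has gain at least $(1-\epsilon)G^*$.

Now suppose that $\beta<e^{-8Q/\epsilon}$, so that $k=1$ and $b\ge1/2$. If $G^*\ge(\log Q)/\epsilon$, candidate $0$ succeeds by Eq.~\ref{eq:two}. Otherwise, $\Gamma/\ell^*=e^{G^*}-1\le G^*e^{Q/\epsilon}$. By Lemma~\ref{lem:sgd} for $T=V$ and Eqs.~\ref{eq:avg} and~\ref{eq:two}, with probability at least $1/2$,
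\[
\Lc(w)\le C+9Q\beta(\ell_0-C)\le\ell^*+18Q\beta\,\Gamma .
\]
Hence $\log(\Lc(w)/\ell^*)\le18Qe^{-7Q/\epsilon}G^*\le\epsilon G^*$, because $18xe^{-7x}\le1$ for $x\ge1$.
\end{proof}

\subsection{Small ratios}
The exponent in Theorem~\ref{thm:scheme} is at least of order $Q$, even for a small target ratio $\rho$. Algorithm~\ref{alg:marked} saves two factors of $\rho$. First, recovering a fraction $\rho$ of $\Gamma$ takes only about $\rho Q$ gradient steps. Second, unless $\wo$ is already good enough, at most about a fraction $\rho$ of these steps hit $S^*$, and we only have to guess which ones do.

\begin{algorithm}[ht]
\caption{$\textsc{Mark}(\theta,k)$}\label{alg:marked}
\begin{algorithmic}[1]
\State Draw $i_1,\dots,i_k$ independently and uniformly from $V$
\For{each $v_1\in\{0,-\theta\wo\}$ and each $J\subseteq\{1,\dots,k\}$ with $|J|\le2bk$}
\For{$t=1,\dots,k$}
\State List the candidate $\wo+v_t/(1+\theta)$
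\State $v_{t+1}\gets v_t+g_{i_t}(\wo)/L$ if $t\in J$, and $v_{t+1}\gets v_t-H_{i_t}v_t/L$ otherwise
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:marked}
Let $\theta\in(0,1]$, and assume $u<\theta\Gamma/8$ and $k\ge8Q\theta\min\{1,\ell^*/\Gamma\}$. With probability at least $\theta/16$, $\textsc{Mark}(\theta,k)$ lists a candidate $w$ with $\ell_0-\Lc(w)\ge\theta\Gamma/8$.
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:two}, $b<1/8$, so $N\le2m$. For the two starting points, $v_1-\theta\Delta$ equals $-\theta\Delta$ and $-\theta w^*$. Moreover, $\lambda m\|\Delta\|^2\le\Gamma$ and $\lambda m\|w^*\|^2\le\ell^*$. Thus one of the starting points satisfies
\begin{equation}\label{eq:start}
NL\|v_1-\theta\Delta\|^2\le2Q\theta^2\min\{\Gamma,\ell^*\}\le k\theta\Gamma/4 .
\end{equation}
Consider the sequence $v_t$ that starts there and uses $J=\{t:i_t\in S^*\}$, whatever the size of this set. Let $\Ec_t$ be the event that at most $2bk$ of $i_1,\dots,i_{t-1}$ lie in $S^*$. These events decrease with $t$, and each has probability at least $1/2$ by Markov's inequality. On $\Ec_t$, the algorithm does list $\wo+v_t/(1+\theta)$. Put $\phi_t=\phi(v_t/(1+\theta))$.

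Write $v_{t+1}=v_t+\zeta_t/L$, and let $\EE_t$ denote expectation given $i_1,\dots,i_{t-1}$. By Lemma~\ref{lem:basic} and $H_i^2\preceq LH_i$,
\[
\EE_t\,\zeta_t=\frac{g-Hv_t}{N},\qquad\EE_t\|\zeta_t\|^2\le\frac LN\big(u^*+v_t^\top Hv_t\big).
\]
Therefore,
\begin{align*}
NL\big(\EE_t\|v_{t+1}-\theta\Delta\|^2-\|v_t-\theta\Delta\|^2\big)
&\le2(g-Hv_t)^\top(v_t-\theta\Delta)+u^*+v_t^\top Hv_t\\
&\overset{(a)}{=}2(1+\theta)g^\top v_t-v_t^\top Hv_t-2\theta(\Gamma-u^*)+u^*\\
&\overset{(b)}{\le}(1+\theta)^2\phi_t-\tfrac32\theta\Gamma .
\end{align*}
Here $(a)$ uses $H\Delta=g$ and $g^\top\Delta=\Gamma-u^*$, and $(b)$ uses $(1+2\theta)u^*\le3u\le\theta\Gamma/2$.

Multiply by $\mathbf 1_{\Ec_t}$, take expectations and sum over $t\le k$. Since $\Ec_{t+1}\subseteq\Ec_t$, the sum of the left-hand sides is at least $-NL\|v_1-\theta\Delta\|^2$. With $W=\sum_{t\le k}\Pr[\Ec_t]\ge k/2$, Eq.~\ref{eq:start} then gives
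\[
\sum_{t=1}^k\EE[\mathbf 1_{\Ec_t}\phi_t]\ge\frac{\frac32W\theta\Gamma-\frac14k\theta\Gamma}{(1+\theta)^2}\ge\frac{W\theta\Gamma}4 .
\]
Let $\pi$ be the probability that, for some $t\le k$, both $\Ec_t$ and $\phi_t\ge\theta\Gamma/8$ hold. As $\phi\le\Gamma$, the sum above is at most $W\theta\Gamma/8+\pi k\Gamma$. Hence $\pi\ge\theta/16$, and the claim follows from Eq.~\ref{eq:phi}.
\end{proof}

\subsection{The full trade-off}
We can now combine the two procedures into our main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:A}, let $\rho\in(0,1)$, and put $\tau=\rho^2/(\gamma(1-\rho))$. There is a randomized algorithm that, with probability at least $2/3$, returns a set $S$ with $|S|\le n$ and $G(S)\ge\rho G^*$ in time
\[
\min\{2/\rho,\,N\}^{O(\tau)}\cdot\poly\big(N,d,\log(1/\gamma)\big).
\]
\end{theorem}
\begin{proof}
If $\rho\ge1/80$, use Theorem~\ref{thm:scheme} with $\epsilon=1-\rho$. Otherwise, list $0$ and $\wo$, and do the following for each $q=2,\dots,\lfloor2\log Q\rfloor+2$, with $\theta=8\rho q$:
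\begin{itemize}
\item[(i)] If $8b\le\theta\le1$, run $\textsc{Mark}(\theta,k)$ independently $4N$ times, with $k=\lceil120Q\theta e^{-q}\rceil$.
\item[(ii)] If $\theta>1$ and $\beta\ge e^{-q}$, run $\textsc{Sample}(k)$ independently $\lceil4\beta^{-k}\rceil$ times, with $k=\lceil Qe^{-q/2}\rceil$.
\end{itemize}

\emph{Ratio.} If $G^*\ge2\log Q$, candidate $0$ has gain at least $G^*/2$. Otherwise, the value $q=\lfloor G^*\rfloor+2$ is tried, and it satisfies $G^*+1\le q\le G^*+2$.

Suppose that $\theta\le1$ for this $q$. By Eq.~\ref{eq:convert}, any $w$ with $\ell_0-\Lc(w)\ge\rho q\Gamma=\theta\Gamma/8$ suffices. If $\wo$ is not such a candidate, then $u<\theta\Gamma/8$. In that case $8b<\theta$ by Eq.~\ref{eq:two}, and step (i) is executed. We have
\[
\min\{1,\ell^*/\Gamma\}=\min\{1,(e^{G^*}-1)^{-1}\}\le2e^{-G^*}\le15e^{-q},
\]
so Lemma~\ref{lem:marked} applies. Each run succeeds with probability at least $\theta/16\ge1/(2N)$. All runs fail with probability at most $e^{-2}$.

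Suppose instead that $\theta>1$. Then $q\ge11$ and $G^*\ge9$. If $\beta<e^{-q}$, Eq.~\ref{eq:avg} gives $\Lc(\wo)\le C+\beta\ell_0\le2\ell^*$, so $\wo$ has gain at least $G^*/2$. Otherwise, step (ii) is executed. By Lemma~\ref{lem:sgd} for $T=T^*$, with probability at least $1-e^{-2}$ some output has $\Lc(w)\le9e^{q/2}\ell^*$. Its gain is at least $G^*/2-1-\log9\ge G^*/8\ge\rho G^*$.

\emph{Time.} The following bounds hold for every $q$ that is tried. In step (i),
\[
\theta k\le\theta+O(\rho^2Qq^2e^{-q})=\theta+O(\tau).
\]
Since $\theta\ge8/N$, this also gives $k=O(N(1+\tau))$. The function $(e/x)^x$ increases on $(0,1]$ and $2b\le\theta/4$, so the number of sets $J$ is at most
\[
\Big(\frac{e}{2b}\Big)^{2bk}\le\Big(\frac{4e}\theta\Big)^{\theta k/4}=O(1)\cdot\Big(\frac{4e}{\theta}\Big)^{O(\tau)}.
\]
Moreover, $4e/\theta\le\min\{1/\rho,2N\}$. In step (ii), $q>1/(8\rho)$, so $qe^{-q/2}=O(q^{-2})=O(\rho^2)$. Hence $k=O(1+\tau)$ and $\beta^{-k}\le N\exp(Qqe^{-q/2})=N2^{O(\tau)}$. Summing over $q$ gives the stated bound.
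\end{proof}

The success probability can be amplified by repetition. For any constant $K>1$, the ratio $\rho=\min\{K\sqrt\gamma,\,1-1/K\}$ has $\tau\le K^3$, so it is attainable in polynomial time. In each regime of Corollary~\ref{cor:hard}, we have $\log(2/\rho)=O(\log\tau)$ as $\tau\to\infty$. Under randomized Almost-ETH, the optimal running time in these regimes is therefore $2^{\tau^{1\pm o(1)}}$, up to polynomial factors.

\section{Conclusions}
Under the assumptions of De et al., ridge regression under human assistance has a linear-time approximation scheme for every fixed $\gamma$. When $\gamma$ is part of the input, the best ratio attainable in polynomial time is $\gamma^{1/2\pm o(1)}$, unless $\mathrm{P}=\mathrm{NP}$. The exponent $\rho^2/(\gamma(1-\rho))$ connects these two facts.

Several questions remain. We do not know whether the factor $\log(2/\rho)$ in the exponent of Theorem~\ref{thm:main} is needed, or whether the same running times can be achieved deterministically. It would also be valuable to extend the guarantees to unseen samples, where the outsourcing rule must itself be learned.

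\appendix
\section{Auxiliary Lemmas and Propositions}\label{app}
The following known result combines the PCP theorem of nearly linear length~\cite{bs,dinur} with the linear-size gap-preserving reductions of~\cite{py}. See also~\cite[Appendix B]{ju} for part (ii).

\begin{lemma}\label{lem:pcp}
There are constants $\eta\in(0,1)$ and $D\ge1$ such that a 3-CNF formula of size $\nu$ can be transformed in polynomial time into each of the following objects, of size $O(\nu\log^{O(1)}\nu)$.
\begin{itemize}
\item[(i)] A formula with three literals per clause, in which each variable occurs in at least one and at most $D$ clauses. It is satisfiable if the original formula is. Otherwise, every assignment violates at least a fraction $\eta$ of its clauses.
\item[(ii)] A graph without loops or isolated vertices, and a number $\chi_0$. The maximum cut is at least $\chi_0$ if the original formula is satisfiable, and less than $(1-\eta)\chi_0$ otherwise.
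\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
The first inequality is immediate. Let $f(S)=\log\ell(S)+\log\det H_{V\setminus S}$ and $\delta_0=\min_i[\ell(V\setminus\{i\})-\ell(V)]=\min_i\min_wh_i(w)$. In~\cite{de}, $1-\alpha^*$ is defined as the minimum of two terms. After substituting their parameter $\kappa_\ell$, the first term is
\[
\frac{\log\ell(V)}{\log\ell(\emptyset)}\cdot
\frac{-\log\big(1-\delta_0/\ell(\emptyset)\big)}{\max_{i,j}\big[f(V\setminus\{i,j\})-f(V\setminus\{i\})\big]} .
\]
The first factor lies in $[0,1]$. Since $\ell(\emptyset)\ge N\delta_0$, the numerator of the second is at most $-\log(1-1/N)\le1/(N-1)$. For its denominator, pick $i\ne j$ with $\det H_i\le\det H_j$. Concavity of $\log\det$ gives $\log\det(H_i+H_j)\ge d\log2+\log\det H_i$. As $\ell$ is nonincreasing, the denominator is at least $d\log2$.

For the last claim, take $x_i=0$, $y_i=y$ and $c_i=1/N$ for all $i$, which satisfies~\eqref{eq:A} for large $y$. The marginal gain of a sample $i$ is at most $\log(N/(N-1))$ at $\emptyset$ and at least $\log y^2$ at $V\setminus\{i\}$. By definition, $1-\alpha$ is at most the quotient of these two gains, which tends to $0$ as $y\to\infty$.
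\end{proof}

\end{document}
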